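\documentclass{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{How asymmetric must a nonnegative rank one perturbation be\\ to destabilize a symmetric M-matrix?}
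\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A$ be a symmetric M-matrix and let $v, w$ be nonnegative vectors with $v-w$ in the range of $A$. The optimal sector containing the spectrum of $A + vw^T$ is determined, uniformly in the dimension, as a function of the effective resistance $R = (v-w)^T A^{+} (v-w)$. In particular, if $A + vw^T$ is nonsingular and $R < 15.852\ldots$, then $A + vw^T$ is D-stable. This constant is explicit and best possible. Without the sign conditions, or with diagonal Lyapunov functions, one cannot get past $4$. For feedback between two vertices of an unweighted graph, the bound is asymptotically attained on every sequence of connected graphs in which the resistance between these vertices tends to infinity.
\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Let $H \in \R^{n \times n}$ be symmetric and nonnegative, with simple eigenvalue $\rho(H)$ and corresponding eigenvector $z \geq 0$. Put $A = \rho(H) I - H$, and let $v, w \geq 0$ with $z^T v > 0$ and $z^T w > 0$. Bierkens and Ran \cite[Proposition 1.6]{BR} proved that $A + vw^T$ is D-stable if $v = w$. They conjectured \cite[Conjecture 2.16]{BR} that this remains true for all positive $v$ and $w$. Some restriction is needed, as the discrete thermostat of Section~\ref{sec:origin} shows. We ask how far $v$ and $w$ may be moved apart.

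D-stability is preserved by positive diagonal congruences, so the distance between $v$ and $w$ should be measured in a way that is preserved as well. A natural choice is
\[ R = (v-w)^T A^{+} (v-w), \]
where $A^+$ is the Moore--Penrose inverse, and where $(v,w)$ has first been replaced by $(tv, w/t)$ with $t>0$ chosen to make $z^T v = z^T w$. This replacement does not change $vw^T$.

\begin{problem}
\label{prob:main}
\begin{itemize}
\item[(i)] What is the largest constant $\beta_*$ such that, in every dimension, $R < \beta_*$ implies that $A + vw^T$ is D-stable?
\item[(ii)] More generally, given $R$, how large can the argument of an eigenvalue of $A + vw^T$ be?
\end{itemize}
\end{problem}

An elementary argument that ignores all signs gives $\beta_* \geq 4$ (Section~\ref{sec:psd}). Our main result, Theorem~\ref{thm:main}, solves both parts of the problem, and also covers nonsingular and reducible symmetric M-matrices. The answer to (i) is
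\begin{equation}
\label{eq:betastar}
\beta_* = 4 \sin\phi \, \sqrt{1 + \sin^2\phi} \; e^{2\phi\tan\phi} = 15.852\ldots,
\end{equation}
where $\phi = 0.7776\ldots$ is the solution in $(0,\pi/2)$ of $2\phi/\cos\phi = \pi/2 + \arctan(\sin\phi)$. The answer to (ii) is an explicit angle, which equals $\arcsin(\sqrt R/2)$ for $0 < R \leq 2$ and is $\pi - (2\pi + o(1))/\log R$ as $R \to \infty$. In Section~\ref{sec:networks} we show that, for angles above $\pi/4$, the bound is nearly attained on \emph{every} resistor network in which no single edge carries a large part of the voltage drop. Section~\ref{sec:examples} contains examples showing that the sign conditions are needed, and that the matrices in (i) need not be Lyapunov diagonally stable.

The closest earlier result is \cite[Theorem 2.7 (vi)]{BR}. It gives strict positive stability, for symmetric $A$, under a bound on $|v|\,|w|$ in terms of the spectral gap; see Remark~\ref{rem:compare}. Later work has concentrated on $A + tvw^T$ for large $t$. Anehila and Ran \cite{AR} disproved the second conjecture of \cite{BR}, on stability for large $t$, and Ran and Wojtylak \cite{RW} describe the eigenvalues for general $A$ as $t \to \infty$. For irreducible $A$ our matrices are P-matrices \cite[Proposition 2.19]{BR}, so Kellogg's theorem \cite{Kellogg} confines their eigenvalues to $|\arg\lambda| < \pi - \pi/n$ if $n \geq 2$. The sector found here does not depend on $n$.

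Sharp thresholds are known in some neighbouring situations. For cyclic feedback matrices there is the secant criterion, which characterizes Lyapunov diagonal stability \cite{AS}. For a graph Laplacian with one negative edge, which is a symmetric problem, the threshold for semidefiniteness is the reciprocal of an effective resistance \cite{ZB}. For a uniform rod with a thermostat, the critical gain was found by Guidotti and Merino \cite{GM1,GM2}.

Our proof tests the eigenvalue equation against a nonlinear function of the eigenvector. The reduction of such a test to an inequality for two complex numbers is familiar from the $L^p$ theory of symmetric Markov semigroups; see \cite{LP}. The main work lies in constructing a test function that loses nothing.

\subsection{Notation and definitions}
Inequalities between vectors or matrices are entrywise, $|\cdot|$ is the euclidean norm, and $e_1, \dots, e_n$ is the standard basis. We regard $\C$ as a real plane with inner product $\langle x, y\rangle = \Re (\bar x y)$, and take arguments in $(-\pi,\pi]$. A function $F$ on $\C$ is called \emph{homogeneous} if $F(tx) = tF(x)$ for all $t \geq 0$.

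An \emph{M-matrix} has the form $\rho_0 I - H$ with $H \geq 0$ and $\rho_0 \geq \rho(H)$, where $\rho(H)$ is the spectral radius. Symmetric M-matrices are positive semidefinite. A real matrix $B$ is \emph{D-stable} if, for every positive diagonal $D$, all eigenvalues of $DB$ have positive real part. It is \emph{Lyapunov diagonally stable} if $DB + B^T D$ is positive definite for some positive diagonal $D$.

For a real symmetric positive semidefinite $A$ and $v, w \in \R^n$ we define
\begin{equation}
\label{eq:R}
R(A,v,w) = \sup_{h \in \R^n} \left\{ 2 (v-w)^T h - h^T A h \right\}.
\end{equation}
This equals $(v-w)^T A^+ (v-w)$ if $v - w$ is in the range of $A$, and $+\infty$ otherwise.

\subsection{Origin of the problem: a thermostat on a network}
\label{sec:origin}
Let $L$ be the Laplacian of a connected graph with conductances $g_{ij} = g_{ji} \geq 0$, so that $(Lx)_i = \sum_j g_{ij}(x_i - x_j)$. Suppose that temperature is measured at vertex $n$, and that heat is withdrawn at vertex $1$ at $t$ times the measured value. The temperatures then satisfy
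\[ \dot x = - D (L + t e_1 e_n^T) x, \]
where $D^{-1}$ is the diagonal matrix of heat capacities. D-stability means that the thermostat works whatever these capacities are. Here
\begin{equation}
\label{eq:tr}
R(L, \sqrt t e_1, \sqrt t e_n) = t r, \qquad r = (e_1 - e_n)^T L^+ (e_1 - e_n),
\end{equation}
so $R$ is the gain times the effective resistance between heater and sensor.

For the path on three vertices with unit conductances, $\det(\lambda I + L + te_1e_3^T) = \lambda^3 + 4\lambda^2 + 3\lambda + t$. This has a root in the open right half plane when $t > 12$, that is, when $R > 24$. The instability survives when $v$ and $w$ are made positive by a small change. It is a discrete form of the phenomenon in \cite{GM1,GM2}: a uniform rod of length $\pi$ loses stability at gain approximately $5.6655$, which corresponds to $R \approx 17.80$.

\subsection{General observations}

\begin{observation}
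\label{obs:scaling}
Let $D$ be positive diagonal and $S = D^{1/2}$. Then $D(A + vw^T)$ is similar to $SAS + (Sv)(Sw)^T$, and $R(SAS, Sv, Sw) = R(A,v,w)$. If $A$ is a symmetric M-matrix, so is $SAS$.
\end{observation}

The equality of the two values of $R$ follows by substituting $Sh$ for $h$ in~\eqref{eq:R}. An eigenvalue bound that depends on $R$ alone therefore needs to be proved only for $D = I$.

\begin{observation}
\label{obs:eigenvector}
Let $A$ be positive semidefinite and let $\lambda \notin [0,\infty)$ be an eigenvalue of $A + vw^T$. Then there is an $x \in \C^n$ with
\begin{equation}
\label{eq:eigen}
Ax - \lambda x = v, \qquad w^T x = -1.
\end{equation}
\end{observation}

\begin{proof}
An eigenvector $x$ has $w^T x \neq 0$, because $\lambda$ is not an eigenvalue of $A$. Scale it so that $w^T x = -1$.
\end{proof}

\subsection{Positive semidefinite matrices}
\label{sec:psd}
We first record what the usual energy estimate gives. For the uniform rod, the resulting constant $4$ appears in \cite[Remark 1.2]{GM2}.

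\begin{proposition}
\label{prop:psd}
Let $A$ be real symmetric positive semidefinite, $v, w \in \R^n$ and $0 < \alpha \leq \pi/2$. If $A + vw^T$ has an eigenvalue $\lambda \neq 0$ with $|\arg\lambda| \geq \alpha$, then $R(A,v,w) \geq 4\sin^2\alpha$.
\end{proposition}

\begin{proof}
We may assume that $R = R(A,v,w)$ is finite. Take $x$ as in~\eqref{eq:eigen} and put $Q = x^\star A x$. Then $x^\star(v-w) = 1 + Q - \lambda|x|^2$, which has modulus at least $(1+Q)\sin\alpha$. By the Cauchy--Schwarz inequality, $RQ \geq (1+Q)^2\sin^2\alpha$. Hence $Q > 0$, and the claim follows from $(1+Q)^2 \geq 4Q$.
\end{proof}

\begin{example}
\label{ex:small}
For $0 < \alpha \leq \pi/4$ the bound is attained by a singular M-matrix and nonnegative vectors. Take
\[ A = \begin{bmatrix} 1 & -1 \\ -1 & 1 \end{bmatrix}, \quad
v = \begin{bmatrix} \cos\alpha + \sin\alpha \\ \cos\alpha - \sin\alpha \end{bmatrix}, \quad
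w = \begin{bmatrix} \cos\alpha - \sin\alpha \\ \cos\alpha + \sin\alpha \end{bmatrix}. \]
Then $R = 4\sin^2\alpha$, and $A + vw^T$ has eigenvalues $1 + e^{\pm 2\i\alpha} = 2 e^{\pm\i\alpha}\cos\alpha$. Once $\alpha$ passes $\pi/4$ these vectors cease to be nonnegative.
\end{example}

\section{Nonnegative case}
\label{sec:nonnegative}

The answer to Problem~\ref{prob:main} is expressed by the following function, which is well defined by Lemma~\ref{lem:parameters} below.

\begin{definition}
\label{def:beta}
For $0 < \alpha \leq \pi/4$ let $\beta(\alpha) = 4\sin^2\alpha$. For $\pi/4 < \alpha < \pi$ put $\gamma = \pi - \alpha$, let $\phi \in (|\pi/2 - \gamma|, \pi/2)$ be the solution of
\begin{equation}
\label{eq:phi}
\arg\left(\sin\phi + e^{\i\gamma}\right) + \frac{2\phi\sin\gamma}{\cos\phi} = \pi,
\end{equation}
and let
\[ \beta(\alpha) = 4\sin\phi \, \left|\sin\phi + e^{\i\gamma}\right| \exp\left( \frac{2\phi(\sin\phi + \cos\gamma)}{\cos\phi} \right). \]
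\end{definition}

\begin{theorem}
\label{thm:main}
Let $0 < \alpha < \pi$.
\begin{itemize}
\item[(i)] Let $A$ be a symmetric M-matrix, singular or not, and let $v, w \geq 0$ satisfy $R(A,v,w) < \beta(\alpha)$. Then for every positive diagonal $D$, all nonzero eigenvalues of $D(A + vw^T)$ satisfy $|\arg\lambda| < \alpha$.
\item[(ii)] For every $R_0 > \beta(\alpha)$ there are, in some dimension, an irreducible singular symmetric M-matrix $A$ and vectors $v, w > 0$ with $R(A,v,w) < R_0$, such that $A + vw^T$ has a nonzero eigenvalue with $|\arg\lambda| > \alpha$.
\item[(iii)] The function $\beta$ is a continuous increasing bijection of $(0,\pi)$ onto $(0,\infty)$, and $\beta(\alpha) \sim 8 e^{-1} e^{2\pi/(\pi - \alpha)}$ as $\alpha \to \pi$.
\end{itemize}
\end{theorem}

We prove (i) after some lemmas. Parts (ii) and (iii) are proved in Section~\ref{sec:networks}. For $\alpha > \pi/4$, so that $0 < \gamma < 3\pi/4$, we use throughout the abbreviations
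\begin{gather*}
\omega = e^{\i\gamma}, \qquad s = \sin\phi, \qquad c = \cos\phi, \qquad \eta = \arg(s + \omega), \\
a = \frac{s + \cos\gamma}{\sin\gamma} = \cot\eta, \qquad b = \frac{c}{\sin\gamma}, \qquad \Theta = \frac{2\phi}{b}, \qquad N = 2|s+\omega| e^{a\Theta}.
\end{gather*}
Thus~\eqref{eq:phi} reads $\eta + \Theta = \pi$, and $\beta = \beta(\alpha) = 2sN$. Expanding the squares gives
\begin{equation}
\label{eq:ab}
a^2 + b^2 = 1 + 2a\cot\gamma.
\end{equation}

\begin{lemma}
\label{lem:parameters}
Let $\pi/4 < \alpha < \pi$. Equation~\eqref{eq:phi} has exactly one solution in $(|\pi/2-\gamma|, \pi/2)$. For this solution
\[ a > 0, \qquad 0 < b < 1, \qquad 0 < \eta < \min(\gamma, \pi/2), \qquad \beta > 2. \]
The function $\beta$ is real analytic on $(\pi/4,\pi)$, continuous on $(0,\pi)$, and has the asymptotic behaviour stated in Theorem~\ref{thm:main} (iii).
\end{lemma}

\begin{proof}
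For every $\phi$ in the interval we have $s > |\cos\gamma|$ and $0 < c < \sin\gamma$. This gives the inequalities for $a$, $b$ and $\eta$. Moreover
\[ \frac{\partial\eta}{\partial\phi} = -\frac{c\sin\gamma}{|s+\omega|^2} \geq -b > -1, \qquad \frac{\partial\Theta}{\partial\phi} \geq \frac 2b > 2, \]
so $\eta + \Theta$ has derivative greater than $1$. It tends to infinity as $\phi \to \pi/2$. At the left endpoint $b = 1$ and $\Theta = |\pi - 2\gamma|$. There $\eta + \Theta \leq \pi - \gamma$ if $\gamma \leq \pi/2$, and $\eta + \Theta = 2\gamma - \pi/2$ if $\gamma > \pi/2$. Both values are less than $\pi$. So there is a unique solution, and it is analytic in $\gamma$ by the implicit function theorem.

Since $|s + \omega| = \sin\gamma/\sin\eta = c\Theta/(2\phi\sin\Theta)$ and $0 < 2\phi < \Theta < \pi$,
\[ \beta = 2 \, \frac{\sin 2\phi}{2\phi} \, \frac{\Theta}{\sin\Theta} \, e^{a\Theta} > 2. \]
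As $\gamma \to 3\pi/4$, the value of $\eta + \Theta$ at the left endpoint tends to $\pi$. Hence $\phi \to \pi/4$ and $\beta \to 2 = \beta(\pi/4)$. As $\gamma \to 0$ we have $\cos\gamma < s < 1$, so $a = 2/\gamma + O(\gamma)$ and $a\Theta = a(\pi - \eta) = 2\pi/\gamma - 1 + O(\gamma)$, while $4s|s+\omega| \to 8$.
\end{proof}

\begin{lemma}
\label{lem:tangent}
Let
\[ u(t) = e^{-at}\sin(bt - \phi), \qquad \ell(t) = \frac{\sin t + s\sin(t - \gamma)}{\sin\gamma}. \]
Then $u(t) \leq \ell(t)$ for $-\pi/2 \leq t \leq \pi$, with strict inequality for $0 < t \leq \pi$.
\end{lemma}

\begin{proof}
We have $u(0) = \ell(0) = -s$ and $u'(0) = as + bc = (1 + s\cos\gamma)/\sin\gamma = \ell'(0)$. Also $\ell'' + \ell = 0$ and $u'' + 2au' + (a^2+b^2)u = 0$. By~\eqref{eq:ab},
\[ u'' + u = -2a(u' + u\cot\gamma) = -\frac{2a}{\sin\gamma} e^{-at}\cos bt. \]
Variation of constants gives
\[ \ell(t) - u(t) = \frac{2a}{\sin\gamma} \int_0^t \sin(t - y) \, e^{-ay}\cos by \, dy. \]
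For $-\pi/2 \leq t \leq 0$ this is nonnegative, since $\cos by \geq 0$ on $[t,0]$. For $0 < y \leq \pi$ we have $e^{-ay}\cos by > e^{-ay}\cos y \geq e^{-a\pi/2}\cos y$. So for $0 < t \leq \pi$ the integral exceeds
\[ e^{-a\pi/2} \int_0^t \sin(t-y)\cos y \, dy = \tfrac12 e^{-a\pi/2} \, t\sin t \geq 0. \qedhere \]
\end{proof}

The next lemma provides the test functions.

\begin{lemma}
\label{lem:test}
Let $\pi/4 < \alpha < \pi$. There are continuous homogeneous functions $F : \C \to \C$ and $f : \C \to \R$ such that, for all $x, y \in \C$ and $p, q \in \R$,
\begin{itemize}
\item[(a)] $\langle F(x) - F(y), x - y\rangle \geq (f(x) - f(y))^2$;
\item[(b)] $\langle F(x), \omega x\rangle \geq 0$;
\item[(c)] $\Re F(x) \leq 2f(x)$;
\item[(d)] $f(p + q\omega) \leq N(sp - q)$.
\end{itemize}
\end{lemma}

\begin{proof}
We divide the plane into four closed convex cones: the lower half plane and three sectors in the upper half plane. We will construct continuous homogeneous functions $F, \Psi : \C \to \C$, smooth on each cone away from the origin, and put $f = \Im\Psi$. Along every smooth curve $x(t) \neq 0$ within one cone they will satisfy
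\begin{equation}
\label{eq:infinitesimal}
\langle \dot F, \dot x\rangle \geq |\dot\Psi|^2.
\end{equation}
This implies (a). Indeed, if the segment from $y$ to $x$ avoids the origin, parametrize it linearly by $[0,1]$. Then
\[ \langle F(x) - F(y), x-y\rangle = \int_0^1 \langle \dot F, \dot x\rangle \, dt \geq \int_0^1 |\dot\Psi|^2 \, dt \geq |\Psi(x) - \Psi(y)|^2, \]
and the remaining pairs follow by continuity.

\emph{The lower half plane.} Write $x = -|x|e^{\i\psi}$ with $0 \leq \psi \leq \pi$, and define
\[ \Psi(x) = N|x| e^{-a\psi} e^{\i(b\psi - \phi)}, \qquad F(x) = N^2 e^{-2a\psi}(1 - \i\cot\gamma) x. \]
Along a curve we have $\dot x = (\zeta + \i\dot\psi)x$, where $\zeta = \frac{d}{dt}\log|x|$. Hence
\begin{align*}
\langle \dot F, \dot x\rangle & = |\Psi|^2 \left( \zeta^2 + \dot\psi^2 - 2a\dot\psi(\zeta - \dot\psi\cot\gamma) \right), \\
|\dot\Psi|^2 & = |\Psi|^2 \left( (\zeta - a\dot\psi)^2 + b^2\dot\psi^2 \right).
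\end{align*}
These are equal by~\eqref{eq:ab}, which gives~\eqref{eq:infinitesimal}. Since $1 - \i\cot\gamma = -\i\omega/\sin\gamma$, property (b) holds with equality.

If $x = p + q\omega$, then $p = |x|\sin(\psi - \gamma)/\sin\gamma$ and $q = -|x|\sin\psi/\sin\gamma$. Thus $sp - q = |x|\ell(\psi)$, while $f(x) = N|x|u(\psi)$. So (d) follows from Lemma~\ref{lem:tangent}.

For (c) put $t = \Theta - \psi$, which lies in $[-\eta,\Theta] \subset [-\pi/2,\pi]$. Since $b\Theta = 2\phi$, we have $\sin(b\psi - \phi) = -e^{at}u(t)$. Since $\Theta = \pi - \eta$,
\[ |s+\omega|\sin(\psi + \gamma) = |s+\omega| \sin(\eta + t - \gamma) = \Im\left[(s+\omega)e^{\i(t - \gamma)}\right] = \ell(t)\sin\gamma. \]
Now $\Re F(x) = -N^2|x|e^{-2a\psi}\sin(\psi+\gamma)/\sin\gamma$ and $Ne^{-a\psi} = 2|s+\omega|e^{at}$. Therefore
\[ 2f(x) - \Re F(x) = 2N|x| e^{-a\psi} e^{at} \left( \ell(t) - u(t) \right) \geq 0, \]
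by a second application of Lemma~\ref{lem:tangent}.

\emph{The upper half plane.} Write $e^{-a\pi}e^{\i(b\pi - \phi)} = m + \i k$ with $m, k$ real. From $2\phi = b\Theta < b\pi < \pi$ we get $\phi < b\pi - \phi < \pi - \phi$, and hence $|m| \leq c$ and $k > 0$. By Lemma~\ref{lem:tangent}, $k = u(\pi) < \ell(\pi) = s$. Put $\theta = s - k > 0$.

Write $x = p + q\omega$ with $q \geq 0$. We specify $F$ through $F_1 = \langle F, 1\rangle = \Re F$ and $F_2 = \langle F, \omega\rangle$. Let $F_2 = N^2 q$, and define $\Psi$ and $F_1$ for $x \neq 0$ as follows:
\[ \begin{array}{lll}
\mbox{sector} & \Psi/N & F_1/N^2 \\[2pt] \hline \\[-9pt]
S_1: \ 0 \leq q \leq \theta p \qquad & mp + \i kp & (m^2 + k^2)p - q^2/p \\[2pt]
S_2: \ 0 \leq \theta p \leq q & mp + \i(sp - q) \qquad & (m^2 + s^2)p - 2sq \\[2pt]
S_3: \ p \leq 0 \leq q & -cp + \i(sp - q) & p - 2sq.
\end{array} \]
The definitions agree on the ray $p = 0$. They agree on the ray $q = \theta p$, because $k^2 - \theta^2 = s^2 - 2s\theta$. On the real axis they agree with those for the lower half plane. Indeed, those give $F_2 = 0$ together with
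\[ \Psi(1) = N(m + \i k), \quad F_1(1) = N^2(m^2+k^2), \quad \Psi(-1) = N(c - \i s), \quad F_1(-1) = -N^2. \]

Along a curve, $\langle \dot F, \dot x\rangle = \dot F_1\dot p + \dot F_2\dot q$. This equals $|\dot\Psi|^2$ on $S_2$ and $S_3$, and $|\dot\Psi|^2 + N^2(\dot q - q\dot p/p)^2$ on $S_1$. So~\eqref{eq:infinitesimal} holds. Property (d) is an equality on $S_2$ and $S_3$, and on $S_1$ it is the defining inequality $kp \leq sp - q$.

To prove (b), we note that $F_1 \leq N^2(p - 2sq)$ in all three sectors. On $S_3$ this is an equality, on $S_2$ it follows from $m^2 \leq c^2$, and on $S_1$ it follows from
\[ p(p - 2sq) + q^2 = c^2p^2 + (sp - q)^2 \geq (m^2 + k^2)p^2. \]
As $\omega x = -q + (p + 2q\cos\gamma)\omega$, we obtain
\[ \langle F, \omega x\rangle = q\left( N^2(p + 2q\cos\gamma) - F_1 \right) \geq 2N^2q^2(s + \cos\gamma) \geq 0. \]

Finally, (c) is already known on the real axis. It follows on $S_1$, where $f$ does not depend on $q$ and $F_1$ decreases with $q$. On the ray $p = 0$ we have $2f - F_1 = N(\beta - 2)q \geq 0$, by Lemma~\ref{lem:parameters}. On each of $S_2$ and $S_3$ the function $2f - F_1$ is linear, and we have shown it to be nonnegative on both boundary rays. So (c) holds there too.
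\end{proof}

\begin{lemma}
\label{lem:form}
Let $A$ be a symmetric M-matrix, $x \in \C^n$, and $h_i = f(x_i)$, with $F$ and $f$ as in Lemma~\ref{lem:test}. Then
\[ \sum_i \langle F(x_i), (Ax)_i\rangle \geq h^T A h. \]
\end{lemma}

\begin{proof}
Up to a permutation, $A$ is a direct sum of irreducible M-matrices, where we count $1 \times 1$ blocks as irreducible. Stacking their Perron vectors gives a vector $z > 0$ with $Az \geq 0$. For all $x, y \in \C^n$, comparison of coefficients shows that
\[ \sum_i \langle y_i, (Ax)_i\rangle
= \sum_{i<j} (-a_{ij}) z_i z_j \left\langle \frac{y_i}{z_i} - \frac{y_j}{z_j}, \frac{x_i}{z_i} - \frac{x_j}{z_j} \right\rangle
+ \sum_i z_i (Az)_i \left\langle \frac{y_i}{z_i}, \frac{x_i}{z_i} \right\rangle. \]
All weights on the right are nonnegative. Take $y_i = F(x_i)$. By homogeneity, $y_i/z_i = F(x_i/z_i)$ and $h_i/z_i = f(x_i/z_i)$. Apply Lemma~\ref{lem:test} (a) to each term, with the second point equal to $0$ in the last sum. The resulting lower bound is the right hand side of the same identity for $x = y = h$.
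\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (i)]
By Observation~\ref{obs:scaling} we may take $D = I$, and by Proposition~\ref{prop:psd} we may assume $\alpha > \pi/4$. Suppose that $\lambda \neq 0$ is an eigenvalue with $|\arg\lambda| \geq \alpha$. After replacing $\lambda$ by $\bar\lambda$ if necessary, $-\lambda$ is a nonnegative combination of $1$ and $\omega$. By Lemma~\ref{lem:test} (a) and (b), $\langle F(y), -\lambda y\rangle \geq 0$ for all $y \in \C$.

Take $x$ as in~\eqref{eq:eigen} and put $h_i = f(x_i)$. By Lemma~\ref{lem:form}, property (c) and $v \geq 0$,
\[ h^T A h \leq \sum_i \langle F(x_i), (Ax)_i - \lambda x_i\rangle = \sum_i v_i \Re F(x_i) \leq 2v^T h. \]
Write $x = p + \omega q$ with $p, q \in \R^n$. Then $w^T x = -1$ means that $w^T p = -1$ and $w^T q = 0$. By property (d) and $w \geq 0$,
\[ 2w^T h \leq 2N(s\, w^T p - w^T q) = -\beta(\alpha). \]
Together these give $2(v-w)^T h - h^T A h \geq \beta(\alpha)$. By~\eqref{eq:R} this contradicts $R(A,v,w) < \beta(\alpha)$.
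\end{proof}

For $\alpha = \pi/2$, Definition~\ref{def:beta} reduces to~\eqref{eq:betastar}. This solves Problem~\ref{prob:main} (i).

\begin{corollary}
\label{cor:dstable}
Let $H \geq 0$ be symmetric, with simple eigenvalue $\rho(H)$ and eigenvector $z \geq 0$, and let $A = \rho(H)I - H$. Let $v, w \geq 0$ be scaled so that $z^T v = z^T w > 0$. Then $A + vw^T$ is D-stable in each of the following cases:
\begin{itemize}
\item[(i)] $(v-w)^T A^+ (v-w) < \beta_*$;
\item[(ii)] $|v - w|^2 < \beta_* \tau$, where $\tau$ is the smallest nonzero eigenvalue of $A$.
\end{itemize}
The constant in (i) cannot be increased, even for irreducible $H$ and positive $v, w$.
\end{corollary}

\begin{proof}
The vector $v - w$ is orthogonal to $z$, so it lies in the range of $A$, and (ii) implies (i). The matrix $A + vw^T$ is nonsingular, as in \cite[Lemma 1.4]{BR}: if $(A + vw^T)x = 0$, multiplication by $z^T$ gives $w^T x = 0$, so $x$ is a multiple of $z$, and then $x = 0$. Now apply Theorem~\ref{thm:main} (i) with $\alpha = \pi/2$. The last statement follows from Theorem~\ref{thm:main} (ii), proved below.
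\end{proof}

\begin{remark}
\label{rem:compare}
For $L + te_1e_n^T$, the condition of \cite[Theorem 2.7 (vi)]{BR} reads $t < 2\tau/\sqrt{n-1}$, and it yields strict positive stability. Corollary~\ref{cor:dstable} (ii) yields D-stability for $0 < t < \beta_*\tau/2$. On the path with unit conductances the former bound is of order $n^{-5/2}$, whereas Corollary~\ref{cor:dstable} (i) allows $t < \beta_*/(n-1)$. For general $v$ and $w$ our criterion complements those of \cite{BR}; it does not contain them all.
\end{remark}

\subsection{Sharpness on networks}
\label{sec:networks}
Let $L$, $g_{ij}$ and $r$ be as in Section~\ref{sec:origin}, with $n \geq 2$. Let $\xi \in \R^n$ be the voltage, defined by $L\xi = (e_1 - e_n)/r$ and $\xi_n = 0$. Then $\xi_1 = 1$, and $0 \leq \xi_i \leq 1$ by the maximum principle. Denote the largest voltage drop across an edge by
\[ \eps = \max\{ |\xi_i - \xi_j| : g_{ij} > 0 \}. \]
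Let $t_\alpha(L)$ be the infimum of all $t > 0$ such that, for some positive diagonal $D$, the matrix $D(L + te_1e_n^T)$ has a nonzero eigenvalue with $|\arg\lambda| \geq \alpha$. In particular, $t_{\pi/2}(L)$ is the infimum of the positive gains at which D-stability fails.

\begin{theorem}
\label{thm:networks}
Let $\pi/4 < \alpha < \pi$. There are constants $C, \eps_0 > 0$, depending only on $\alpha$, such that every connected network with $\eps \leq \eps_0$ satisfies
\[ \beta(\alpha) \leq r \, t_\alpha(L) \leq \beta(\alpha) + C\eps^2. \]
\end{theorem}

The lower bound holds for all $\eps$, by Theorem~\ref{thm:main} (i) and~\eqref{eq:tr}. For the upper bound we construct an extremal rod and transfer it to the network by means of the voltage. The rod has heat capacity density $M$ and a point capacity $2s$ at each end.

\begin{lemma}
\label{lem:rod}
There are a smooth function $M > 0$ on $[0,1]$ and a solution $X$ of
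\begin{equation}
\label{eq:rod}
X'' = \omega M X
\end{equation}
such that $X(0) = 1$, $X'(0) = 2s\omega$, $X'(1) + 2s\omega X(1) = -\beta$ and $\omega X(1) \notin \R$.
\end{lemma}

\begin{proof}
For $0 \leq y \leq 1$ write $1 - y + ye^{2\i\phi} = \varrho(y)e^{\i b\psi(y)}$, with $\varrho > 0$ and $\psi$ running from $0$ to $\Theta$. The left hand side is affine in $y$, so
\[ \varrho'' = b^2(\psi')^2\varrho, \qquad (\varrho^2\psi')' = 0. \]
At both endpoints $\varrho = 1$ and $\psi' = 2s\sin\gamma$, while $\varrho'(1) = -\varrho'(0) = 2s^2$. In particular $\psi' > 0$ everywhere. Put $X = \varrho e^{(a+\i)\psi}$. By~\eqref{eq:ab},
\[ X'' = \left( b^2 + (a+\i)^2 \right)(\psi')^2 X = \omega M X, \qquad M = \frac{2a(\psi')^2}{\sin\gamma}. \]
Since $(a+\i)\sin\gamma = s + \omega$, the quotient $X'/X$ equals $2s\omega$ at $0$ and $4s^2 + 2s\omega$ at $1$. Hence
\[ X'(1) + 2s\omega X(1) = 4s(s+\omega)e^{(a+\i)\Theta} = -\beta. \]
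Finally, $\omega X(1)$ is a negative multiple of $e^{\i(\gamma - \eta)}$, and $0 < \gamma - \eta < \pi$.
\end{proof}

\begin{remark}
The rod explains the first half of the construction in Lemma~\ref{lem:test}. The curve $-X$ lies in the lower half plane, and $\Psi$ is the homogeneous map that straightens it: $\Psi(-X(y))$ is affine in $y$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:networks}]
Replacing $L$ by $rL$ and $t$ by $rt$, we may assume $r = 1$. Put $\delta_{ij} = \xi_j - \xi_i$, so that $\sum_{i,j} g_{ij}\delta_{ij}^2 = 2$. Define
\[ \mu_i = \frac12 M(\xi_i)\sum_j g_{ij}\delta_{ij}^2 + \frac{\eps^2}{n}, \qquad B = L + \omega\left( \diag(\mu) + 2s e_ne_n^T \right). \]
Then $\mu_i > 0$ and $\sum_i \mu_i = O(1)$. All implied constants depend only on $\alpha$.

Let $X_0$ be the solution of~\eqref{eq:rod} with $X_0(0) = 0$ and $X_0'(0) = 1$. For $Y \in \{X, X_0\}$ let $\widehat Y$ be the vector with entries $Y(\xi_i)$. Expand $Y(\xi_j)$ about $\xi_i$ in $(L\widehat Y)_i$. The first order term is $Y'(\xi_i)(L\xi)_i$. By~\eqref{eq:rod}, the second order term cancels against the main part of $\omega\mu_i Y(\xi_i)$. Thus
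\begin{equation}
\label{eq:residual}
B\widehat Y = Y'(1)e_1 + \left( 2s\omega Y(0) - Y'(0) \right)e_n + E^Y,
\end{equation}
where
\[ E^Y_i = -\frac16 Y'''(\xi_i)\sum_j g_{ij}\delta_{ij}^3 + O\Big( \sum_j g_{ij}\delta_{ij}^4 + \frac{\eps^2}{n} \Big). \]
For $Y, Z \in \{X, X_0\}$ it follows that
\begin{equation}
\label{eq:errors}
\sum_i \frac{|E_i^Y|^2}{\mu_i} = O(\eps^2), \qquad \widehat Z^T E^Y = O(\eps^2).
\end{equation}
For the first estimate use $E_i^Y = O(\eps\mu_i + \eps^2/n)$ and $\mu_i \geq \eps^2/n$. For the second, combine the cubic terms belonging to $(i,j)$ and $(j,i)$. Their sum is $O(g_{ij}\delta_{ij}^4)$, because $\delta_{ji} = -\delta_{ij}$ and $ZY'''$ is Lipschitz; and $\sum_{i,j} g_{ij}\delta_{ij}^4 \leq 2\eps^2$.

The matrix $B$ is complex symmetric with positive definite imaginary part, so its principal submatrices are nonsingular. Hence there are $x \in \C^n$ and $\kappa \in \C$ with $x_1 = X(1)$ and $Bx = \kappa e_1$. Put $y = \widehat X - x$. By~\eqref{eq:residual},
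\[ y_1 = 0, \qquad By = (X'(1) - \kappa)e_1 + E^X. \]
Taking imaginary parts in $y^\star By = y^\star E^X$ gives $\sin\gamma\sum_i \mu_i|y_i|^2 \leq |y^\star E^X|$. By the Cauchy--Schwarz inequality and~\eqref{eq:errors}, we get $\sum_i \mu_i|y_i|^2 = O(\eps^2)$, and then $y^T E^Y = O(\eps^2)$. The identity $\widehat Y^T By = y^T B\widehat Y$ now reads
\[ Y(1)(X'(1) - \kappa) = \left( 2s\omega Y(0) - Y'(0) \right) y_n + O(\eps^2). \]
Choosing $Y = X$ gives $\kappa = X'(1) + O(\eps^2)$. Choosing $Y = X_0$ then gives $y_n = O(\eps^2)$, that is, $x_n = 1 + O(\eps^2)$.

Consider the equation
\[ \kappa + \nu\omega X(1) + tx_n = 0 \]
for real $\nu$ and $t$. By Lemma~\ref{lem:rod} it is an $O(\eps^2)$ perturbation of a nonsingular real $2 \times 2$ system with solution $(2s,\beta)$. For small $\eps$ it therefore has a solution with $\nu > 0$ and $0 < t = \beta + O(\eps^2)$. Let $D^{-1} = \diag(\mu) + 2se_ne_n^T + \nu e_1e_1^T$. Then $(L + te_1e_n^T + \omega D^{-1})x = 0$. So $-\omega = e^{-\i\alpha}$ is an eigenvalue of $D(L + te_1e_n^T)$.
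\end{proof}

\begin{corollary}
\label{cor:graphs}
Fix $\pi/4 < \alpha < \pi$. Uniformly over all connected graphs with unit conductances,
\[ t_\alpha(L) = \frac{\beta(\alpha)}{r} + O(r^{-3}) \qquad \mbox{as } r \to \infty. \]
\end{corollary}

\begin{proof}
For $0 < y < 1$, the total current leaving the set $\{i : \xi_i > y\}$ is $1/r$, and every edge leaving this set carries a positive part of it. Each edge with a nonzero voltage drop leaves such a set. Hence $\eps \leq 1/r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ii) and (iii)]
Consider all triples $(A,v,w)$, with $A$ a symmetric M-matrix and $v, w \geq 0$, for which $A + vw^T$ has a nonzero eigenvalue with $|\arg\lambda| \geq \alpha$. By part (i) they satisfy $R \geq \beta(\alpha)$. The infimum of $R$ equals $\beta(\alpha)$, already among irreducible singular $A$. For $\alpha \leq \pi/4$ this is Example~\ref{ex:small}. For $\alpha > \pi/4$ it follows from Corollary~\ref{cor:graphs}, applied to long paths, and Observation~\ref{obs:scaling}.

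This description shows that $\beta$ is nondecreasing. On $(\pi/4,\pi)$ it is analytic and not constant, so it is strictly increasing. With Lemma~\ref{lem:parameters} this proves (iii).

For (ii), choose $\alpha' > \alpha$ with $\beta(\alpha') < R_0$. Choose a triple as above for the angle $\alpha'$, with $A$ irreducible and singular and $R < R_0$. Add the same small positive vector to $v$ and to $w$. This leaves $R$ unchanged, and by continuity there is still a nonzero eigenvalue with $|\arg\lambda| > \alpha$.
\end{proof}

\subsection{Counterexamples to stronger statements}
\label{sec:examples}
The improvement from $4$ to $\beta_*$ uses both sign conditions in Theorem~\ref{thm:main}.

\begin{example}
\begin{itemize}
\item[(a)] Let $n = 1$, $A = 1$ and $v = -w = 1 + \delta$ with $\delta > 0$. Then $A + vw^T < 0$, while $R = 4(1+\delta)^2$.
\item[(b)] Let $A = \begin{bmatrix} 1 & y \\ y & 1 \end{bmatrix}$ with $0 < y < 1$, which is positive definite but not an M-matrix. Let $v = \sqrt t e_1$ and $w = \sqrt t e_2$, so that $R = 2t/(1-y)$. The determinant of $A + vw^T$ is $1 - y^2 - ty$. There is thus a negative eigenvalue as soon as $R > 2(1+y)/y$, and this bound tends to $4$ as $y \to 1$.
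\end{itemize}
\end{example}

Lyapunov diagonal stability is discussed in \cite[Section 2.2]{BR} as a route to D-stability. The next example shows that this route cannot give Corollary~\ref{cor:dstable} (i) with any constant larger than $4$.

\begin{example}
Let $L_0 = \begin{bmatrix} 1 & -1 \\ -1 & 1 \end{bmatrix}$, $\delta > 0$, $4 < t < \beta_*$, and
\[ A = \begin{bmatrix} L_0 + \delta I & -\delta I \\ -\delta I & L_0 + \delta I \end{bmatrix}, \qquad v = \sqrt{t/2}\,(e_1 + e_3), \qquad w = \sqrt{t/2}\,(e_2 + e_4). \]
Then $A$ is the Laplacian of a connected graph and $A(v-w) = 2(v-w)$. So $R = t$, and $A + vw^T$ is D-stable.

Suppose it has a diagonal Lyapunov matrix. Since $A + vw^T$ commutes with the exchange of the two blocks, we may average and take this matrix to be $\diag(1,d,1,d)$. On vectors of the form $(x,-x)$ the matrix $A + vw^T$ acts as $L_0 + 2\delta I$, and on vectors $(x,x)$ it acts as $L_0 + te_1e_2^T$. Positive definiteness on these two subspaces requires
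\[ (1+d)^2 < 4d(1 + 2\delta)^2 \qquad \mbox{and} \qquad t < (1 + \sqrt d)^2. \]
As $\delta \to 0$ the first condition forces $d \to 1$, and then the second fails. So for small $\delta$ the matrix is not Lyapunov diagonally stable.
\end{example}

\section{Conclusion}
For a symmetric M-matrix $A$ and nonnegative $v, w$, the resistance between $v$ and $w$ confines the spectrum of $D(A + vw^T)$ to a sector that depends neither on $D$ nor on the dimension. We have found the optimal such sector. It reaches the imaginary axis at $R = 15.852\ldots$, and on networks with small voltage drops this number determines, to leading order, the gain at which D-stability is first lost. For angles above $\pi/4$ our extremal examples have growing dimension, and we have not determined the best constants for fixed $n$.

\end{document}
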